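# Threshold Policies for Fidelity Selection in Human-in-the-loop Queues: A Weaker Sufficient Condition and a Generic Characterization for Small Penalty Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a human operator who works through a queue and may serve a task with high or normal fidelity, rest, or skip the task. Gupta and Srivastava showed that the optimal policy has thresholds in the queue length if the queue does not empty and the sojourn times satisfy a gap condition. When resting is available, that condition forces the discount over a single skip to be at most $1/4$. We improve their theorem in two ways.

First, we obtain their conclusion under a strictly weaker condition, which can hold for any discount per skip. For an unbounded queue that never empties, it is best possible, up to equality, if rewards and cognitive transitions are arbitrary. A version of the result covers finite queues that may empty, above an explicit queue length.

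Second, for any discount factor, we characterize the threshold structure when the penalty rate is small, the capacity is large, and a nondegeneracy assumption holds. Above an explicit queue length, the optimal policy is threshold-based if and only if a finite problem on the cognitive states alone has monotone optimal actions. That problem also locates the thresholds.

*Key words:* Fidelity selection; Control of queues; Semi-Markov decision process; Threshold policy; Indexability.

## 1 Introduction

In baggage screening, search missions and the supervision of robot teams, tasks line up for one person. Careful work earns more, but it takes longer and tires the operator, which slows later work. A decision support system can manage this trade-off by recommending an action from the current backlog and cognitive state. Its advice is easiest to follow when it has thresholds: as the backlog grows, it moves from high fidelity to normal fidelity, then to rest, then to skipping, and never moves back.

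Gupta and Srivastava [1] modeled this problem as a semi-Markov decision process (SMDP) and gave a sufficient condition for this structure. Their theorem treats a queue of unlimited capacity that never empties. It also needs very heavy discounting. At their discount factor $\gamma=0.96$, the condition requires one skip to last more than 33 time units (Proposition 1).

This work makes three contributions.

1. We prove the conclusion of [1] under a strictly weaker condition on the sojourn times. We also give a version for queues that can empty and overflow, valid above an explicit queue length (Theorem 1).
2. We show that, in the never-empty model with unlimited capacity, the new condition is sharp up to equality when rewards and cognitive transitions are arbitrary (Proposition 1).
3. For nondegenerate models with a small penalty rate and a large capacity, we remove the gap condition altogether. We determine the optimal policy above an explicit queue length and obtain a necessary and sufficient condition for thresholds there, for every discount factor and arrival rate (Theorem 2).

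Section 2 reviews related work, Section 3 sets up the model, and Section 4 gives three examples. Section 5 contains the structural results, and Section 6 concludes. The supporting proofs are in the appendices.

## 2 Related Work

Queues whose server is affected by its past work are studied in [2, 3], with an emphasis on stability and utilization. The fidelity selection SMDP was introduced in [4]. Its threshold theorem, [1, Theorem 1], is the closest earlier result and, to our knowledge, the strongest for this model. The later work [5] treats hidden workload experimentally and refers to [1] for structure. Our proof of Theorem 1 follows the plan of [1], which is to bound the increments of the value function and then compare actions.

Monotone service selection for M/G/1 queues without a server state is classical [6, 7]. General sufficient conditions for monotone policies rest on supermodularity [8] or interval dominance [9].

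The criterion in Theorem 2 is a form of indexability [10], in its multi-action version [11, 12]. The condition in Theorem 1 is akin to the positivity of marginal resource use in [12]. In that literature the price of the resource is a fixed parameter. Here the price is proportional to the queue length, which moves randomly and depends on the actions. The main step in proving Theorem 2 is to show that this motion creates no extra switches.

For that step we borrow the recursion for the advantage of one action over another that comes from interchanging two pulls of a two-armed bandit, as in Berry [13]. A related threshold result for two competing random walks is in Keener [14]. Our treatment of skipping uses Whittle's retirement interpretation of the Gittins index [15].

## 3 Background and Problem Formulation

We recall the model of [1] in a slightly more general form and introduce two auxiliary problems.

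### 3.1 Problem Setup

Tasks arrive as a Poisson process of rate $\lambda>0$ at a queue of capacity $L\le\infty$. Each waiting task costs $c>0$ per unit time. The cognitive state $x$ lies in a finite ordered set $\mathcal C$ with a best state $x^*$.

When the queue is empty the operator waits ($W$). Otherwise she may skip a task ($S$), or serve it with normal ($N$) or high ($H$) fidelity. If $x>x^*$ she may also rest ($R$). Let $\mathcal A(x)$ be this set of three or four actions, ordered by
$$S\prec R\prec N\prec H.$$

### 3.2 Mathematical Modeling

The SMDP $\Gamma$ has states $(q,x)$ with $0\le q\le L$ and the following components.

**(i)** For $q\ge1$, action $a$ produces a sojourn time $\tau>0$ and a new cognitive state $x'$. Their joint law depends only on $(x,a)$, and $\mathbb E[\tau^2]<\infty$. A skip has $\tau=t_s$ and $x'=x$.

**(ii)** Given $(\tau,x')$, the number $Z$ of arrivals is Poisson with mean $\lambda\tau$. The new queue length is $q'=\min\{q+J,L\}$, where $J=Z$ under $R$ and $J=Z-1$ otherwise.

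**(iii)** The net reward is
$$r_a(x)-c\,\mu_a(x)\,q-c\,k_a(x),\qquad \mu_a(x)=\mathbb E[\tau],\quad k_a(x)=\tfrac\lambda2\mathbb E[\tau^2].\tag{1}$$

**(iv)** Waiting ends at the next arrival, with $q'=1$, and may change the cognitive state. Its net reward is $-ck_W$ with $k_W\in[0,1/\lambda]$. The two endpoints correspond to charging nothing and to applying (1).

**(v)** The discount factor is $\gamma\in(0,1)$ per unit time.

We allow arbitrary real rewards $r_a(x)$ and arbitrary cognitive transitions under actions other than $S$. The model of [1] is the case with $r_H>r_N\ge r_R=r_S=0$ and birth–death cognitive dynamics.

For $a\in\mathcal A(x)$, write
$$P_a(x,y)=\mathbb E[\gamma^\tau\mathbf 1\{x'=y\}],\qquad \phi_a(x)=\mathbb E[\gamma^\tau],$$
$$p=\gamma^{t_s},\qquad \kappa_S=\frac{t_s}{1-p},\qquad \bar\kappa=\max_{x,a}\frac{\mu_a(x)}{1-\phi_a(x)}.$$

The *saturated model* $\Gamma^\circ$ has the same data, except that $q$ ranges over all integers up to $L$ and the action set is always $\mathcal A(x)$. For $L=\infty$ this is the model analyzed in [1], whose proof compares two queues that keep a constant difference in length forever.

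### 3.3 Solving the SMDP and the Frozen Problem

Let $T_af(q,x)=\mathbb E[\gamma^\tau f(q',x')]$. For $q\ge1$ the optimal value satisfies $V=\max_aQ$, where
$$Q(q,x,a)=r_a(x)-c\mu_a(x)q-ck_a(x)+T_aV(q,x).$$
We write $V^\circ$ and $Q^\circ$ for the same objects in $\Gamma^\circ$.

All policies below are stationary and deterministic. A policy is *threshold-based* on a range of queue lengths if $q\mapsto\pi(q,x)$ is nonincreasing for $\prec$ on that range, for every $x$. Equivalently, on that range,
$$\pi(q,x)=\begin{cases}H,&q\le q_1^*(x),\\ N,&q_1^*(x)<q\le q_2^*(x),\\ R,&q_2^*(x)<q\le q_3^*(x),\\ S,&q>q_3^*(x),\end{cases}$$
with $q_2^*(x)=q_3^*(x)$ when rest is unavailable.

The *frozen problem* replaces $cq$ by a constant $\theta\in\mathbb R$ and drops the term $ck_a$:
$$v(\theta,x)=\max_aF(\theta,x,a),\qquad F(\theta,x,a)=r_a(x)-\theta\mu_a(x)+\sum_yP_a(x,y)v(\theta,y).\tag{2}$$
It has $|\mathcal C|$ states and does not involve $c$, $\lambda$ or $L$.

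A frozen policy $\pi$ has an affine value $r^\pi-\theta m^\pi$, where $m^\pi=\mu_\pi+P_\pi m^\pi$ and hence $0\le m^\pi\le\bar\kappa$. So $v$ is $\bar\kappa$-Lipschitz in $\theta$. The regret $g=v-F\ge0$ is continuous and piecewise affine in $\theta$, with finitely many pieces.

**Definition.** The frozen problem is *regular* if there is a finite set $\Theta=\{\theta_1<\dots<\theta_d\}\subset(0,\infty)$ such that:

- for $\theta\in[0,\infty)\setminus\Theta$, every state has a unique maximizer in (2);
- at each $\theta_i$, exactly one state $z_i$ has a tie, and the tie involves exactly two actions.

Put $\theta_0=0$, and let $\pi_0,\dots,\pi_d$ be the optimal frozen policies on the successive intervals of $[0,\infty)\setminus\Theta$. A regular frozen problem is *monotone* if $\pi_0(x)\succeq\dots\succeq\pi_d(x)$ for every $x$.

The policies $\pi_{i-1}$ and $\pi_i$ differ exactly at $z_i$. Indeed, if they were equal, the regret of the other tied action would be affine and nonnegative near $\theta_i$ and zero at $\theta_i$. It would then vanish on an interval.

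**Remark 1 (Regularity is generic).** Fix $r$ and $P$ so that there is no tie at $\theta=0$, and regard the means $\mu_a(x)$, $a\ne S$, as parameters. Regularity can then fail only on finitely many hyperplanes.

To see this, at a tie choose an optimal $\pi$ that skips wherever skipping is optimal. The gain from using a tied action $e\ne\pi(x)$ once at $x$ is $\ell(r)-\theta\ell(\mu)$. Here $\ell$ is one of finitely many linear forms. It has coefficient one at $(x,e)$ and otherwise involves only pairs used by $\pi$. Ties at infinitely many $\theta$ force some $\ell(\mu)=0$. Two tied alternatives at one $\theta>0$ force $(\ell_1(\mu),\ell_2(\mu))$ to be a multiple of $(\ell_1(r),\ell_2(r))$. Each case confines the parameters to a hyperplane.

## 4 Numerical Illustrations

The examples have deterministic sojourn times, $L=\infty$ and $k_W=0$. In Examples 2 and 3 we compute in the limit $\lambda=0$, where $V(0,\cdot)=0$. The strict comparisons persist for small $\lambda>0$ by Lemma 1(ii).

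**Example 1 (Light discounting).** Let $\gamma=0.96$, $t_s=1$, $r_H=10$, $r_N=7$ and $r_R=r_S=0$. There is a fresh state $x^*=0$ and a tired state $1$. The times of $(N,H)$ are $(4,6)$ when fresh and $(6,8)$ when tired. Every service ends in the tired state. A rest takes 4 time units and ends in the fresh state.

Here $\kappa_S=25$. Put $\hat v=v+25\theta$. With rounded coefficients, $\hat v(\theta,1)$ is the upper envelope of the following lines.

| Behavior from the tired state | Line |
|---|---|
| always $H$ | $35.892-3.714\,\theta$ |
| always $N$ | $32.222-2.619\,\theta$ |
| alternate $R$ and $H$ | $25.341-2.139\,\theta$ |
| alternate $R$ and $N$ | $21.340-1.551\,\theta$ |
| $R$, then always $S$ | $-0.234\,\theta$ |
| always $S$ | $0$ |

In the fresh state,
$$\hat v(\theta,0)=\max\{10-0.569\,\theta+0.783\,\hat v(\theta,1),\ \ 7-0.234\,\theta+0.849\,\hat v(\theta,1),\ \ 0\}.$$
The optimal frozen actions are as follows, with breakpoints computed from the unrounded coefficients.

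| $\theta$ from | 0 | 3.35 | 5.31 | 10.19 | 13.76 | 29.96 |
|---|---|---|---|---|---|---|
| fresh | $H$ | $H$ | $N$ | $N$ | $N$ | $S$ |
| tired | $H$ | $N$ | $N$ | $R$ | $S$ | $S$ |

This problem is regular and monotone. For every $\lambda$ and all small $c$, Theorem 2 gives a threshold-based optimal policy above a queue length that does not depend on $c$. All four actions are used. The theorem of [1] does not apply, because $p=0.96$.

**Example 2 (The penalty rate matters).** Take one cognitive state, $\gamma=1/2$ and $t_s=1$. Let $N$ and $H$ take 10 and 40 time units, with $r_N=45$, $r_H=100$ and $r_S=0$.

The frozen problem is regular and monotone, with breakpoints near $1.83$ and $5.62$. For $c=0$, action $H$ is uniquely optimal at every $q\ge1$. Theorem 2 therefore gives thresholds on $q\ge1$ for small $c$.

For $c=1$, however,
$$V(q)=\max\{100-40q+2^{-40}V(q-1),\ \ 45-10q+2^{-10}V(q-1),\ \ -q+\tfrac12V(q-1)\}.$$
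The optimal actions at $q=1,\dots,5$ are $H,S,N,N,S$. The same pattern was observed numerically in [1, Fig. 4(a)].

**Example 3 (The empty queue matters).** Let $\gamma=0.1$, $t_s=1$, $r_S=0$, $r_H=1$ and $r_N=1-8.999\cdot10^{-5}$. There are two states $x_0<x^*$, in which the times of $(N,H)$ are $(4,5)$ and $(2,3)$. Action $H$ leads to $x^*$, and $N$ leaves the state unchanged. The condition of [1], restated as (3) below, holds because $1>5/9$.

At $c=0$ the optimal actions in state $x_0$ for $q=1,2,3$ are $H,N,H$. The margins at $q=2$ and $q=3$ are $10^{-8}$ and about $8.8\cdot10^{-8}$. The pattern persists for small $c,\lambda>0$. So once the queue can empty, even (3) does not give thresholds at the shortest queue lengths.

## 5 Structural Properties of the Optimal Policy

Theorem 1 of [1] takes $L\to\infty$ and makes three assumptions:

- **(A1)** the queue is never empty, with high probability;
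- **(A2)** the first two moments of the sojourn time increase strictly along $S\prec R\prec N\prec H$;
- **(A3)** a bound in terms of means and variances gives $\phi_a(x)\le\rho<1$ for all $x,a$.

Let $t_{\max}$ be the largest mean sojourn time, and write $a\lessdot b$ if $b$ is the successor of $a$ in $\mathcal A(x)$. That theorem gives a threshold-based optimal policy if, for every $x$,
$$\min_{a\lessdot b}\{\mu_b(x)-\mu_a(x)\}+\frac{t_s\gamma^{\mu_H(x)}}{1-\gamma^{t_{\max}}}\ \ge\ \frac{t_{\max}}{1-\rho}\max_a\phi_a(x).\tag{3}$$

To state our condition, let $\kappa_L=\kappa_S$ if $L=\infty$ and $\kappa_L=0$ otherwise. Define
$$w_a^-(x)=\mu_a(x)+\kappa_L\phi_a(x),\qquad 
w_a^+(x)=\begin{cases}\mu_a(x)+\bar\kappa\,\phi_a(x),&a\ne S,\\ t_s+p\,w_H^+(x),&a=S,\end{cases}$$
$$\delta=\min_x\ \min_{a\lessdot b}\ \{w_b^-(x)-w_a^+(x)\}.\tag{4}$$

The effect of the empty queue is measured by three constants. With $\chi_a(x)=\mathbb E[\gamma^\tau\exp(-\lambda\tau)]$ and $\bar v=\max_x|v(0,x)|$, they are
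$$\sigma=\max_{x,a}\frac{\chi_a}{1-\phi_a+\chi_a},\qquad C=\max_{x,a}\frac{k_a+\bar\kappa(1+\lambda\mu_a)}{1-\phi_a},\qquad B=\frac{2\bar v+c(k_W+\bar\kappa+2C)}{1-\sigma}.$$
Note that $0<\sigma<1$, and that $\sigma\to0$ as $\lambda\to\infty$.

**Theorem 1 (Thresholds for every penalty rate).** *Let $L\le\infty$ and suppose that $\delta>0$. For all rewards and all $c,\lambda>0$:*

*(i) every optimal policy of $\Gamma^\circ$ is threshold-based;*

*(ii) every optimal policy of $\Gamma$ is threshold-based on $q\ge q_B$, where*
$$q_B=\min\{q\ge1:4B\sigma^q<c\delta\};$$

*(iii) if the sojourn times of $S,R,N,H$ are bounded below by a positive constant, as in discrete time, then $q_B=1$ for all sufficiently large $\lambda$.*

**Proposition 1 (Comparison and sharpness).** *Let $L=\infty$.*

*(i) Assumptions (A2), (A3) and condition (3) imply $\delta>0$. If rest is available in some state, they also imply $p\le1/4$. In contrast, models with rest and $\delta>0$ exist for every $p\in(0,1)$.*

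*(ii) Suppose that given sojourn-time laws have $\delta<0$. Then there is a saturated model with no threshold-based optimal policy, in which each cognitive state carries the sojourn-time laws of one of the given states. Its rewards $r_a(x)$, cognitive transitions and $c,\lambda>0$ are suitably chosen.*

Thus Theorem 1(i) strictly contains the theorem of [1]. Part (ii) of the proposition concerns the general class of Section 3.2. In that class, going further requires more information than the sojourn-time laws. The frozen problem supplies it.

For a regular frozen problem, let $g_0$ be the smallest positive regret at $\theta=0$, and put
$$q_0=\min\Big\{q\ge1:\ \frac{4\bar v\sigma^q}{1-\sigma}<g_0\Big\}.$$
This number does not depend on $c$ or $L$. It equals 1 for all sufficiently large $\lambda$.

**Theorem 2 (Characterization for small penalty rates).** *Fix any $\gamma\in(0,1)$ and $\lambda>0$, and suppose that the frozen problem is regular. There are constants $c_0,\Lambda>0$ and $\xi_1,\dots,\xi_d\in\mathbb R$ with the following property. If $0<c<c_0$ and $(\theta_d+1)/c\le L\le\infty$, then every optimal policy $\pi^*$ of $\Gamma$ satisfies:*

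*(i) There are real numbers $0=\hat q_0<\hat q_1<\dots<\hat q_d$ with*
$$|\hat q_i-\theta_i/c-\xi_i|\le\Lambda c\qquad(1\le i\le d)$$
*such that $\pi^*(q,\cdot)=\pi_i$ whenever $\hat q_i<q\le\hat q_{i+1}$ and $q_0\le q\le L$. Here $\hat q_{d+1}=\infty$.*

*(ii) The policy $\pi^*$ is threshold-based on $q\ge q_0$ if and only if the frozen problem is monotone.*

*(iii) Suppose also that the model with $c=0$ and $L=\infty$ has a unique optimal policy. Then $\pi^*$ agrees with it on $1\le q<q_0$. Moreover, $\pi^*$ is threshold-based on $q\ge1$ if and only if that policy is threshold-based and the frozen problem is monotone.*

Theorem 2 uses none of (A1)–(A3) and no gap condition. For the rewards of [1], its criterion needs checking only among $H$, $N$ and $R$, as the next result shows. Put $h_a=\mu_a-\kappa_S(1-\phi_a)$.

**Corollary 1 (The skip threshold).** *In the setting of Theorem 2, suppose that $r_S=0$, $r_H>0$, and $\mu_a>t_s$ for $a\ne S$, in every state.*

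*(i) On $q\ge q_0$, the policy $\pi^*$ skips in state $x$ exactly above a threshold $\theta^S(x)/c+O(1)$, where*
$$\theta^S(x)=\max_{\pi:\,\pi(x)\ne S}\ \frac{r^\pi(x)}{m^\pi(x)-\kappa_S}.$$

*(ii) The policy $\pi^*$ is threshold-based on $q\ge q_0$ if, for all $x$ and all $a\prec b$ in $\mathcal A(x)\setminus\{S\}$,*
$$h_b(x)-h_a(x)\ge(\bar\kappa-\kappa_S)\sum_y\big(P_a(x,y)-P_b(x,y)\big)^+.$$

The theorems rest on four lemmas. Proposition 1 is proved in Appendix E.

**Lemma 1 (Weighted contraction).** *(i) There are $M\ge1$ and $\eta<1$ such that $\omega(s)=M+s^2$ satisfies*
$$\mathbb E[\gamma^\tau\omega(s+q'-q)]\le\eta\,\omega(s)\qquad(s\in\mathbb R)\tag{5}$$
*for all states and actions of $\Gamma$ and $\Gamma^\circ$. These constants do not depend on $c$, $L$ or the rewards. For every real $s_0$, the Bellman operator $\mathcal T$ of either model, also with restricted action sets, is an $\eta$-contraction for the norm $\|f\|=\sup|f(q,x)|/\omega(q-s_0)$. Its fixed point $f^*$ satisfies*
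$$\|f-f^*\|\le\|f-\mathcal Tf\|/(1-\eta).\tag{6}$$

*(ii) With $k_W=0$, the action values at each fixed state are jointly continuous in $(r,c,\lambda)$ at every point with $c\ge0$ and $\lambda=0$.*

*Proof.* See Appendix A. □

By the standard theory of weighted contractions [8, Section 6.10], the fixed point is the optimal value, and a policy is optimal exactly when it selects maximizers in the Bellman equation.

**Lemma 2 (Value function bounds).** *For $c\ge0$ we have $|V(0,x)-v(0,x)|\le B$. For $1\le q\le L$,*
$$|Q(q,x,a)-F(cq,x,a)|\le cC+B\sigma^q,\tag{7}$$
$$|Q(q,x,a)-Q^\circ(q,x,a)|\le B\sigma^q.\tag{8}$$

*Proof.* See Appendix B. □

**Lemma 3 (Increments of action values).** *If $\delta>0$, then for all integers $q<L$,*
$$c\,w_a^-(x)\le Q^\circ(q,x,a)-Q^\circ(q+1,x,a)\le c\,w_a^+(x).$$

*Proof.* See Appendix C. □

The last lemma describes the queue near a breakpoint $\theta_i$, in the variable $s=q-\theta_i/c$. Let $\mathcal A_i(x)$ be the set of maximizers in (2) at $\theta_i$. By (5), the equation
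$$Y(s,x)=\max_{e\in\mathcal A_i(x)}Y_e(s,x),\qquad Y_e(s,x)=-\mu_e(x)s-k_e(x)+\mathbb E[\gamma^\tau Y(s+J,x')]\tag{9}$$
has a unique solution on $\mathbb R\times\mathcal C$ with $Y/\omega$ bounded. This solution does not depend on $c$ or $L$.

**Lemma 4 (Single crossing at a breakpoint).** *Suppose that the frozen problem is regular. Let $b=\pi_{i-1}(z_i)$, $a=\pi_i(z_i)$ and $\alpha(s)=Y_b(s,z_i)-Y_a(s,z_i)$. There are $\delta_i>0$ and $\xi_i\in\mathbb R$ such that*
$$\alpha(s)\ge\delta_i(\xi_i-s)\ \text{ for }s<\xi_i,\qquad \alpha(s)\le-\delta_i(s-\xi_i)\ \text{ for }s>\xi_i.$$

*Proof.* See Appendix D. □

**Proof of Theorem 1.** Fix $x$ and $a\prec b$. Since $w_e^-\le w_e^+$ for $e\ne S$, definition (4) gives $w_b^--w_a^+\ge\delta$. By Lemma 3, the difference $Q^\circ(q,x,a)-Q^\circ(q,x,b)$ grows by at least $c\delta$ when $q$ grows by one. Hence, if $a$ is optimal at $q$, then $b$ is not optimal at any larger queue length. This proves (i).

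By (8), the corresponding growth in $\Gamma$ is at least $c\delta-4B\sigma^q$. This is positive for $q\ge q_B$, which proves (ii).

If $\tau\ge t_0>0$, then $\sigma=O(\exp(-\lambda t_0))$ and $B=O(\lambda)$ as $\lambda\to\infty$. Since $\delta$ does not depend on $\lambda$, part (iii) follows. □

**Proof of Theorem 2.** Throughout, $c\le1$ is sufficiently small. The letter $K$ denotes constants that do not depend on $c$, $L$ or $q$. By (7), an action $e$ that is optimal at $(q,x)$ satisfies
$$g(cq,x,e)\le2cC+2B\sigma^q.\tag{10}$$

*Step 1: short queues.* Choose $g'$ strictly between $4\bar v\sigma^{q_0}/(1-\sigma)$ and $g_0$. By continuity there is $\varepsilon_1>0$, smaller than every breakpoint, such that $g(\theta,x,e)\ge g'$ for $0\le\theta\le\varepsilon_1$ and $e\ne\pi_0(x)$. Since $B=2\bar v/(1-\sigma)+O(c)$, inequality (10) gives $\pi^*(q,\cdot)=\pi_0$ for $q_0\le q\le\varepsilon_1/c$.

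*Step 2: away from the breakpoints.* For $q>\varepsilon_1/c$ we have $B\sigma^q\le c$. So optimal actions satisfy
$$g(cq,x,e)\le2(C+1)c.\tag{11}$$
Regrets are piecewise affine with finitely many pieces. Hence there is $\varepsilon>0$ such that, for $\theta\in[0,\infty)\setminus\Theta$, every non-maximizing action has regret at least $\varepsilon\min\{1,\operatorname{dist}(\theta,\Theta)\}$.

Fix $\Lambda_1$ larger than $2(C+1)/\varepsilon$ and than every $|\xi_i|+1$, with $\xi_i$ from Lemma 4. If $|q-\theta_i/c|\ge\Lambda_1$ for all $i$, then (11) shows that $\pi^*(q,\cdot)$ is the optimal frozen policy at $\theta=cq$.

*Step 3: near a breakpoint.* Fix $i$, let $a,b$ be as in Lemma 4, and put $s=q-\theta_i/c$. Choose $0<\varepsilon_2<\min\{1,\theta_i-\varepsilon_1\}$ so that all actions outside $\mathcal A_i(x)$ have positive regret on $[\theta_i-\varepsilon_2,\theta_i+\varepsilon_2]$. If $|cs|\le\varepsilon_2$, then $\varepsilon_1/c<q\le L$, and by (11) those actions are not optimal in $\Gamma$.

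Extend $V$ to all integers, using $V(0,x)$ for $q<0$ and $V(L,x)$ for $q>L$. Let $\mathcal T_i$ be the Bellman operator of the saturated model with unlimited capacity and action sets $\mathcal A_i(x)$. We have just shown that $V=\mathcal T_iV$ where $|cs|\le\varepsilon_2$.

Lemma 2 gives $|V(q,x)|\le K(1+c|q|)$ everywhere. So, where $|cs|>\varepsilon_2$,
$$|V-\mathcal T_iV|\le K(1+c|q|)\le Kc^2s^2.$$
Thus $|V-\mathcal T_iV|\le Kc^2\omega(s)$ for all $q$.

Every action in $\mathcal A_i(x)$ attains the maximum in (2) at $\theta_i$. Substitution therefore shows that the fixed point of $\mathcal T_i$ is $v(\theta_i,x)+cY(s,x)$. By (6), with $s_0=\theta_i/c$,
$$|V(q,x)-v(\theta_i,x)-cY(s,x)|\le Kc^2\omega(s).$$
Applying (5) once more, for $|s|\le\Lambda_1$ we obtain
$$|Q(q,z_i,b)-Q(q,z_i,a)-c\,\alpha(s)|\le Kc^2.$$

Within this window, Lemma 4 shows that $b$ is uniquely optimal at $z_i$ for $s<\xi_i-Kc/\delta_i$, and that $a$ is uniquely optimal for $s>\xi_i+Kc/\delta_i$. At most one integer $q$ lies between these ranges, and there $\pi^*$ selects $a$ or $b$. In every other cognitive state, $\mathcal A_i(x)$ is a single action. So $\pi^*$ changes exactly once, from $\pi_{i-1}$ to $\pi_i$, at a point within $O(c)$ of $\theta_i/c+\xi_i$.

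Steps 1–3 prove (i). For small $c$, every interval in (i) contains an integer of $[q_0,L]$, which proves (ii).

*Step 4: below $q_0$.* Let $V^0$ be the value for $c=0$ and $L=\infty$. By Lemma 2, $|V^0(q,x)-v(0,x)|\le K\sigma^q$. By (10), the optimal policy of that model equals $\pi_0$ on $q\ge q_0$.

The restriction of $V^0$ to $q\le L$ has Bellman residual at most $K(c(1+q)+\sigma^L)$ in $\Gamma$. Since $L\ge1/c$, inequality (6) shows that the action values of $\Gamma$ converge to those of the $c=0$ model at each fixed state, uniformly in $L$. Unique maximizers at the finitely many states with $q<q_0$ therefore persist. Together with (i), this proves (iii). □

**Proof of Corollary 1.** Jensen's inequality gives $\phi_a\ge\gamma^{\mu_a}$, and $t/(1-\gamma^t)$ is strictly increasing in $t$. Hence $h_a>0$ for $a\ne S$, while $h_S=0$.

The vector $u^\pi=m^\pi-\kappa_S$ solves $u^\pi=h_\pi+P_\pi u^\pi$. So $0\le u^\pi\le\bar\kappa-\kappa_S$, and $u^\pi(x)>0$ if $\pi(x)\ne S$. If $\pi(x)=S$, then $r^\pi(x)=u^\pi(x)=0$.

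Skipping attains the maximum in (2) exactly when $v(\theta,x)=-\theta\kappa_S$. This means $\max_\pi\{r^\pi(x)-\theta u^\pi(x)\}=0$, which holds exactly when $\theta\ge\theta^S(x)$. Also $\theta^S(x)>0$, because $r_H>0$. Theorem 2(i) now gives (i).

For (ii), suppose that $a=\pi_{i-1}(z_i)\prec b=\pi_i(z_i)$. By the previous paragraph, $a\ne S$. The difference $F(\theta,z_i,b)-F(\theta,z_i,a)$ vanishes at $\theta_i$ and is positive just to its right. Its slope there is therefore positive, so at $z_i$,
$$h_b-h_a<(P_a-P_b)u^{\pi_i}\le(\bar\kappa-\kappa_S)\sum_y\big(P_a(z_i,y)-P_b(z_i,y)\big)^+.$$
This contradicts the hypothesis. Hence the frozen problem is monotone, and Theorem 2(ii) applies. □

**Remark 2.** Example 2 shows that Theorem 2 needs a restriction on $c$. Example 3 shows that Theorem 1(ii) needs a restriction on $q$. The stability assumption $\lambda t_s<1$ of [1] is not used here. If it is imposed, $\lambda$ may be too small to give $q_B=1$ or $q_0=1$.

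## 6 Conclusions and Future Directions

We weakened the sufficient condition of [1] for threshold-based fidelity selection. In the never-empty model with unlimited capacity, the new condition is sharp up to equality, in the worst case over rewards and cognitive transitions. For regular models with a small penalty rate and a large capacity, a finite problem on the cognitive states decides whether thresholds exist above an explicit queue length, at any discount factor. It also locates them.

Several questions remain. Our proof does not give a practical value of $c_0$. It does not cover simultaneous ties in several cognitive states. It also leaves open whether birth–death dynamics and unimodal service times allow a weaker condition than $\delta>0$ for all penalty rates.

## Appendix A: Proof of Lemma 1 [Weighted contraction]

Let $\phi^*<1$ be the largest value of $\mathbb E[\gamma^\tau]$ over all states and actions, including $W$. Put $\varepsilon=(1-\phi^*)/2$. The quantity $\mathbb E[(q'-q)^2]$ has a finite bound $D\ge1$ that does not depend on $q$ or $L$.

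Since $(s+j)^2\le(1+\varepsilon)s^2+(1+1/\varepsilon)j^2$, the left side of (5) is at most
$$\phi^*M+(\phi^*+\varepsilon)s^2+(1+1/\varepsilon)D.$$
So (5) holds with $\eta=\phi^*+\varepsilon$ and $M=(1+1/\varepsilon)D/\varepsilon$. The contraction property follows from $|\mathcal Tf-\mathcal Tf'|\le\max_aT_a|f-f'|$, and it implies (6).

For (ii), the same $M$ and $\eta$ can be used for all $\lambda\in[0,1]$. Let $f$ be the value function at the limit point. We have $\mathbb P(Z\ge1)+\mathbb E[Z^2]=O(\lambda)$, and the expected discount over a wait is $\lambda/(\lambda-\ln\gamma)=O(\lambda)$. Hence each $T_af$ changes by $O(\lambda)$ in norm. The net rewards also converge in norm. The Bellman residual of $f$ therefore tends to zero, and (6) gives the claim. □

## Appendix B: Proof of Lemma 2 [Value function bounds]

For $q\ge1$ we always have $q'\ge q-1$, and we have $q'\ge q$ if $Z\ge1$. The definition of $\sigma$ then gives
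$$\mathbb E[\gamma^\tau\sigma^{q'}]\le\sigma^q\big(\chi_a/\sigma+\phi_a-\chi_a\big)\le\sigma^q.\tag{12}$$

We first prove a comparison principle. Let $\varepsilon\ge0$, and let $\Delta\ge0$ have finite norm and satisfy
$$\Delta\le\max_a\{\varepsilon(1-\phi_a)+T_a\Delta\}\qquad\text{for }q\ge1.$$
Then
$$\Delta(q,x)\le\varepsilon+\sigma^q\max_y\Delta(0,y).\tag{13}$$
Indeed, let $\psi$ be the positive part of the left side of (13) minus its right side. It vanishes at $q=0$. By (12), $\psi\le\max_aT_a\psi$ for $q\ge1$. Hence $\|\psi\|\le\eta\|\psi\|$, so $\psi=0$. In $\Gamma^\circ$, if the hypothesis holds for all $q$, the same argument gives $\Delta\le\varepsilon$.

Now take $\Delta(q,x)=|V(q,x)-v(cq,x)|$ and $B_0=\max_y\Delta(0,y)$. The function $v$ is $\bar\kappa$-Lipschitz, and $\mathbb E|q'-q|\le1+\lambda\mu_a$. So for $q\ge1$,
$$|Q(q,x,a)-F(cq,x,a)|\le ck_a+c\bar\kappa(1+\lambda\mu_a)+T_a\Delta\le cC(1-\phi_a)+T_a\Delta.\tag{14}$$
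By (13), $\Delta\le cC+B_0\sigma^q$.

At $q=0$ we have $V(0,x)=-ck_W+\mathbb E[\gamma^\tau V(1,x')]$. Therefore
$$B_0\le ck_W+(\bar v+c\bar\kappa+cC+B_0\sigma)+\bar v,$$
which gives $B_0+cC\le B$. This proves the bound at $q=0$. Substituting the bound on $\Delta$ into (14) and using (12) proves (7).

Inequality (14) also holds in $\Gamma^\circ$, for every $q$. So $|V^\circ(q,x)-v(cq,x)|\le cC$, and hence $|V(0,x)-V^\circ(0,x)|\le B$. Applying (13) to $|V-V^\circ|$ with $\varepsilon=0$ gives $|V-V^\circ|\le B\sigma^q$. Then (12) yields (8). □

## Appendix C: Proof of Lemma 3 [Increments of action values]

Since $\delta>0$, in each state
$$w_S^+<w_R^-\le w_R^+<w_N^-\le w_N^+<w_H^-\le w_H^+\le\bar\kappa,$$
with the terms for $R$ omitted where rest is unavailable. From $t_s+pw_H^+<w_H^+$ we get $w_H^+>\kappa_S$, and then $w_S^+>\kappa_S\ge\kappa_L$. Also $w_S^-=t_s+p\kappa_L\ge\kappa_L$. Hence every action satisfies $\kappa_L\le w_a^-(x)$ and $w_a^+(x)\le w_H^+(x)$.

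Let $\mathcal F$ be the set of functions of finite norm with
$$c\kappa_L\le f(q,x)-f(q+1,x)\le c\,w_H^+(x)\qquad(q<L).$$
It is closed and contains $-c\kappa_Lq$.

Take $f\in\mathcal F$, and start from $q$ and $q+1$ with the same action $a$ and the same $(\tau,x',Z)$. Either the new queue lengths differ by one, or both equal $L$. The second case occurs only if $L<\infty$, when $\kappa_L=0$. In both cases the difference of the two values of $f$ lies in $[c\kappa_L,\,cw_H^+(x')]$.

Use $w_H^+(x')\le\bar\kappa$ if $a\ne S$, and $x'=x$ if $a=S$. The action value computed from $f$ then decreases by an amount in $[cw_a^-(x),\,cw_a^+(x)]$ between $q$ and $q+1$.

The decrease of a maximum lies between the smallest and the largest decrease of its terms. So the Bellman operator maps $\mathcal F$ into itself, and $V^\circ\in\mathcal F$. Taking $f=V^\circ$ proves the lemma. □

## Appendix D: Proof of Lemma 4 [Single crossing at a breakpoint]

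Write $z=z_i$. It is the only cognitive state in which (9) offers a choice.

*Reduction to one state.* Start at $(s,z)$, use $e\in\{a,b\}$, and then follow $\pi_i$. Let $\nu\ge1$ be the index of the first return to $z$, possibly infinite. Let $\zeta_n$, $s_n$, $x_n$ and $e_n$ be the elapsed time, level, cognitive state and action at step $n$. Define
$$G_eU(s)=\mathbb E\big[\gamma^{\zeta_\nu}U(s_\nu);\ \nu<\infty\big],\qquad f_e(s)=-\mathbb E\sum_{n<\nu}\gamma^{\zeta_n}\big(\mu_{e_n}(x_n)s_n+k_{e_n}(x_n)\big).$$
By (5), $\eta^{-n}\gamma^{\zeta_n}\omega(s_n)$ is a nonnegative supermartingale. So $f_e$ is finite and $G_e\omega\le\eta\omega$.

The law of the increments $s_n-s$, times and cognitive states does not depend on $s$. This has two consequences.

- $G_e$ is convolution with a nonnegative measure on $\mathbb Z$ of mass $\beta_e<1$. In particular, $G_aG_b=G_bG_a$.
- $f_e$ is affine with slope $-m_e$, where $m_e=\mathbb E\sum_{n<\nu}\gamma^{\zeta_n}\mu_{e_n}(x_n)$.

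Iterate (9) until the return to $z$. The remainder vanishes by (5). With $U=Y(\cdot,z)$ we obtain
$$Y_e(\cdot,z)=f_e+G_eU,\qquad U=\max_{e\in\{a,b\}}(f_e+G_eU).$$

*The sign of the slope.* By renewal at $z$,
$$m^{\pi_{i-1}}(z)=\frac{m_b}{1-\beta_b},\qquad m^{\pi_i}(z)=\frac{m_a}{1-\beta_a}.$$
The frozen values of these two policies at $z$ agree at $\theta_i$. Just to the right of $\theta_i$, the value of $\pi_i$ is strictly larger, because $b$ has positive regret there. Hence $m^{\pi_{i-1}}(z)>m^{\pi_i}(z)$, that is,
$$\delta_i:=(1-\beta_a)m_b-(1-\beta_b)m_a>0.$$

*The interchange recursion.* Let $U_0=(I-G_a)^{-1}f_a$, which is affine with slope $-m_a/(1-\beta_a)$. For $n\ge1$ put
$$U_n=\max_e(f_e+G_eU_{n-1}),\qquad \alpha_n=f_b+G_bU_{n-1}-f_a-G_aU_{n-1}.$$
By contraction, $\alpha_n\to\alpha$ pointwise. With $\alpha_n^\pm=\max\{\pm\alpha_n,0\}$,
$$U_n=f_a+G_aU_{n-1}+\alpha_n^+=f_b+G_bU_{n-1}+\alpha_n^-.$$
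Substitute the first expression into $G_bU_n$ and the second into $G_aU_n$. The terms $G_bG_aU_{n-1}$ and $G_aG_bU_{n-1}$ cancel, leaving
$$\alpha_{n+1}=\big[(I-G_a)f_b-(I-G_b)f_a\big]+G_b\alpha_n^+-G_a\alpha_n^-.\tag{15}$$

We claim that $\alpha_n(s)+\delta_is$ is nonincreasing for every $n$. This holds for $n=1$, because $\alpha_1=f_b-(I-G_b)U_0$ is affine with slope $-\delta_i/(1-\beta_a)$. If it holds for $n$, then $\alpha_n^+$ and $-\alpha_n^-$ are nonincreasing, and so are their convolutions with nonnegative measures. The bracket in (15) is affine with slope $-\delta_i$. So the claim holds for $n+1$.

In the limit, $\alpha(s)+\delta_is$ is nonincreasing. The number $\xi_i=\inf\{s:\alpha(s)<0\}$ is therefore finite and has the stated properties. □

## Appendix E: Proof of Proposition 1 [Comparison and sharpness]

**(i)** Since $w_H^+\le\bar\kappa$, for every pair $a\lessdot b$, including $a=S$,
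$$w_b^--w_a^+\ge\mu_b-\mu_a+\kappa_S\phi_b-\bar\kappa\phi_a.$$
Assumption (A3) gives $\bar\kappa\le t_{\max}/(1-\rho)$. Jensen's inequality and (A2) give
$$\kappa_S\phi_b\ge\kappa_S\gamma^{\mu_H}>\frac{t_s\gamma^{\mu_H}}{1-\gamma^{t_{\max}}}.$$
So (3) implies $\delta>0$.

In a state with four actions, the left side of (3) is at most $(t_{\max}-t_s)/3+t_sp/(1-p)$. The right side is at least $t_{\max}\,p/(1-p)$. Hence $p/(1-p)\le1/3$, that is, $p\le1/4$.

Finally, fix any $\gamma$ and $t_s$, and choose $\varepsilon>0$ with $1-2\varepsilon>p$. Give $R,N,H$ the deterministic times $(1-2\varepsilon)t$, $(1-\varepsilon)t$ and $t$ in every state. As $t\to\infty$, we have $w_a^\pm=\mu_a+o(1)$ for $a\ne S$, and $w_S^+=t_s+pt+o(1)$. So $\delta>0$ for large $t$.

**(ii)** Suppose that $w_a^+(x)>w_b^-(x)$ with $a\lessdot b$. Set $c=1$. We first build a model with $\lambda=0$ and some actions deleted. It has three states:

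- $z$, a copy of $x$;
- $z^+$, a copy of a state attaining $\bar\kappa$, which keeps only the attaining action and is absorbing;
- $z^-$, a copy of any state, which keeps only $S$.

The values at $z^+$ and $z^-$ are affine in $q$, with slopes $-\bar\kappa$ and $-\kappa_S$.

*Case $a\ne S$.* At $z$, keep only $a$, leading to $z^+$, and $b$, leading to $z^-$. Their action values are affine with slopes $-w_a^+<-w_b^-$. Choose the rewards so that these lines cross at $q=3/2$. Then $a$ is uniquely optimal at $q=1$, and $b\succ a$ is uniquely optimal at $q=2$.

*Case $a=S$.* Here $b\ne H$. At $z$, keep $S$, keep $b$ leading to $z^-$, and keep $H$ leading to $z^+$. Choose the rewards of $H$ and $b$ so that
$$Q^\circ(q,z,H)=-w_H^+\,(q-1),\qquad Q^\circ(q,z,b)=-w_b^-\,(q-1).$$
The quantity $Q^\circ(1,z,S)=r_S(z)-t_s+pV^\circ(0,z)$ is continuous in $r_S(z)$. It takes every real value, because $V^\circ(0,z)$ is nondecreasing in $r_S(z)$. Make it equal to a small $\varepsilon>0$.

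Then $S$ is uniquely optimal at $q=1$, with $V^\circ(1,z)=\varepsilon$. Also $V^\circ(0,z)\ge w_H^+$. Therefore
$$Q^\circ(2,z,S)=\varepsilon-t_s-p\big(V^\circ(0,z)-V^\circ(1,z)\big)\le(1+p)\varepsilon-w_S^+<-w_b^-=Q^\circ(2,z,b).$$
So $S$ is not optimal at $q=2$.

*Restoring the full model.* Restore the deleted actions with reward $-n$ and any admissible transitions, and take $0<\lambda\le1$. The value function of the reduced model grows at most linearly in $|q|$. As in Appendix A, its Bellman residual in the restored model is at most
$$K\lambda\,\omega(q)+\big(K(1+|q|)-n\big)^+\le K'(\lambda+1/n)\,\omega(q).$$
By (6), the strict comparisons at $q=1,2$ persist for large $n$ and small $\lambda$, and the restored actions are not optimal there. Hence no optimal policy is threshold-based. □
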